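# Offline Learning of Undiscounted Stochastic Games with Minimax-Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much history data is needed to play a zero-sum stochastic game well over an unbounded horizon. We allow every finite game, with no ergodicity, communication or stopping assumption, and treat both average-reward and parity objectives. Our algorithm plans against the worst kernel in an entrywise *relative* confidence set, following an idea that Shi and Chi developed for distributionally robust offline reinforcement learning. With $S$ states, it comes within $\varepsilon$ of any target strategy using

$$\widetilde O\left(\frac{S^3C^\star}{P^\star_{\min}\varepsilon^2}+\frac{S^2C^\star}{p\,\varepsilon}\right)$$

transitions. Here $C^\star$ is a concentrability coefficient that counts each visited state once, $P^\star_{\min}$ is the smallest positive transition probability that the target can meet, and $p$ is a known lower bound on all positive transition probabilities. No mixing time, hitting time or span appears. We prove that both terms are necessary, even without an opponent and even if the output strategy keeps learning during play. This determines the minimax sample complexity up to one logarithmic factor.

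## 1 Introduction

A zero-sum stochastic game (Shapley, 1953) describes an agent and an opponent whose simultaneous actions drive a finite Markov system. When the system is meant to run indefinitely, the natural criteria are the long-run average reward and the probability of meeting a temporal specification. Every finite game has a value under either criterion (Mertens and Neyman, 1981; Martin, 1998). The classical strategies that approach this value are built from the exact transition kernel.

In practice the kernel is estimated, often from logged transitions. Polynomial learning guarantees for undiscounted problems have mostly relied on a time scale, such as a mixing time, a diameter or a bias span. These quantities can be exponential in the number of states, or infinite. We therefore ask:

> *How many transitions are needed to learn a near-optimal strategy in an arbitrary undiscounted stochastic game, when the data covers only part of it?*

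### 1.1 Challenges and premises in undiscounted offline learning

Three obstacles separate this question from its discounted counterpart.

- *Unbounded accumulation of errors.* The usual analysis pays a statistical penalty at each step. Here a state can be visited arbitrarily often before the outcome is decided.
- *Unbounded memory.* In games such as the Big Match (Blackwell and Ferguson, 1968), no stationary strategy is near-optimal. Perturbation bounds for finite Markov chains therefore do not apply to the strategies of interest.
- *Measuring coverage.* Long-run occupancy ignores transient states, while expected visit counts are infinite at recurrent ones.

We start from two ideas in the work of Shi and Chi (2022) on robust Markov decision processes (MDPs).

- *Relative confidence bounds.* From $n$ samples, a distribution $P$ can be estimated entrywise with relative error $\eta\approx(nP_{\min})^{-1/2}$, and $\eta$ can be calibrated from the smallest observed frequency. Then $|(\widehat P-P)f|\le\eta P|f|$ for all functions $f$ at once. Shi and Chi take $f$ to be an exponential of the value function, which removes an exponential dependence on the horizon.
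- *Pessimism with clipped coverage.* Planning pessimistically with these bounds makes the error depend only on the part of the model that the target policy uses.

We take $f=V-V(s)$, where $V$ is the value function and $s$ is the current state. The error of one step is then at most $\eta$ times the expected movement of the value in that step. A bounded supermartingale has bounded total expected movement out of any fixed level. As a result, each state is charged once, however often it is visited.

### 1.2 Main contributions

Consider a game with $S$ states, $A$ actions for the agent and $B$ actions for the opponent.

- We prove a perturbation inequality (Lemma 2) that charges each state only for the largest relative error actually encountered there. It holds for history-dependent strategies and is uniform over discount rates.
- We deduce the sample complexity stated in the abstract, for average-reward games (Theorem 1) and concurrent parity games (Theorem 3).
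- We prove matching lower bounds (Theorem 2). In particular, the cubic dependence on $S$ is unavoidable.

| Data | Upper bound | Lower bound |
|---|---|---|
| offline, partial coverage | $\frac{S^3C^\star}{P^\star_{\min}\varepsilon^2}+\frac{S^2C^\star}{p\varepsilon}$ | the same |
| simulator, nonadaptive queries | $\frac{S^3AB}{p\varepsilon^2}$ | the same |
| simulator, adaptive queries | $\frac{S^3AB}{p\varepsilon^2}$ | $\frac{S^3A}{p\varepsilon^2}$ (tight for MDPs) |

*Table 1: Our results for both objectives, omitting constants and one logarithm.*

We know of no earlier partial-coverage guarantee or minimax rate for general games with either objective.

**Comparison with prior art.** For average-reward MDPs, the simulator bound of Zurek and Chen (2024) scales with the bias span and a transient time. The offline bound of Zurek, Zamir and Chen (2025) needs a unichain target policy and, at every state, a number of samples quadratic in a hitting time. These bounds are better than ours when the time scales are short. However, the time scales can be $p^{-\Omega(S)}$, as in a chain that advances with probability $p$ and otherwise resets. Our bound stays polynomial there.

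For games, Asadi, Chatterjee and Kebis (2026) learn turn-based reachability games with a number of samples polynomial in an expected conditional distance. They list concurrent games and sampling from arbitrary states as open problems. We treat both, with no distance parameter, for a learner who sees both players' actions in the data. Their protocol is decentralized and ours is not.

### 1.3 Related works

**Perturbation of Markov models.** Using the tree formulas of Freidlin and Wentzell, Solan (2003) and Chatterjee (2012) showed that a uniform relative perturbation $\eta$ changes average-reward and parity values by $O(S\eta)$. With a Chernoff bound, their results already give the simulator upper bound of Table 1 for estimating the *value*, and for games with stationary optimal strategies. They do not cover partial coverage or statistical lower bounds. Simon (2007) studied the total variation of value martingales on finite chains, which is close in spirit to Lemma 2. Multiplicative errors also appear in horizon-free learning (Li, Wang and Yang, 2021) and rare-event prediction (Cheng and Weare, 2024).

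**Learning with unbounded horizons.** Brafman and Tennenholtz (2002) and Wei, Hong and Lu (2017) learn average-reward games under mixing or diameter assumptions. Knowledge of $p$ is a standard assumption in statistical model checking (Ashok, Křetínský and Weininger, 2019). Without some such knowledge, general temporal objectives are not PAC learnable (Yang, Littman and Carbin, 2022).

**Offline and robust games.** Unilateral coverage was introduced by Cui and Du (2022), and clipped concentrability by Li et al. (2024). Letting an adversary choose a vertex of an uncertainty polytope is a standard reduction (Chatterjee et al., 2024). He and Parker (2026) use robust concurrent games for PAC learning. See also Neyman (2026) on robust optimization in stochastic games.

### 1.4 Notation and paper organization

We write $\Delta(\mathcal S)$ for the probability simplex, $QV=\sum_sQ(s)V(s)$, $x_+=\max\{x,0\}$, and $\operatorname{val}$ for the value of a matrix game. Inequalities and absolute values of vectors are entrywise. A maximum over an empty set is zero.

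Section 2 formulates the average-reward problem, and Section 3 gives the algorithm and its guarantees. Section 4 treats parity games, and Section 5 concludes. The proofs are in the appendix.

## 2 Problem formulation: average-reward stochastic games

### 2.1 Basics of stochastic games

The game has states $\mathcal S$ and action sets $\mathcal A$ and $\mathcal B$. Each triple $z=(s,a,b)$ has a known reward $r(z)\in[0,1]$ and an unknown next-state distribution $P_z$. We write $P_{\min}(z)$ for the smallest positive entry of $P_z$. An MDP is the case $B=1$.

Play starts at $s_0\sim\rho$. At time $t$ the players choose $a_t$ and $b_t$ simultaneously, and $s_{t+1}\sim P_{z_t}$ with $z_t=(s_t,a_t,b_t)$. Strategies $\pi$ of the agent and $\nu$ of the opponent may be randomized and may depend on the entire history. Define

$$J_T(\pi,\nu)=\frac1T\,\mathbb E^{\pi,\nu}\sum_{t<T}r(z_t),\qquad J(\pi)=\liminf_{T\to\infty}\,\inf_\nu J_T(\pi,\nu).$$

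Thus $J(\pi)$ is what $\pi$ guarantees over all sufficiently long horizons, and $J^\star=\sup_\pi J(\pi)$ is the uniform value of Mertens and Neyman (1981).

### 2.2 Offline learning

The dataset consists of $N$ independent pairs $(z,s')$, with $z\sim d^{\mathsf b}$ and $s'\sim P_z$. The behavior distribution $d^{\mathsf b}$ need not be known.

**Goal.** The supremum $J^\star$ may not be attained, so we compete with an arbitrary target strategy $\pi^\star$. We seek $\widehat\pi$ with $J(\widehat\pi)\ge J(\pi^\star)-\varepsilon$.

**Assumption 1.** The learner knows a number $p>0$ such that $P_{\min}(z)\ge p$ for all $z$.

**Assumption 2 (Clipped unilateral concentrability).** The following coefficient is finite:

$$C^\star=\frac1{S^2}\sup_\nu\mathbb E^{\pi^\star,\nu}\sum_{s\in\mathcal S}K_s,\qquad K_s=\max_{t:\,s_t=s}\frac1{d^{\mathsf b}(z_t)}.\tag{1}$$

The clipping is over time: a visited state contributes only its worst-covered triple. Triples that $\pi^\star$ never meets need no data, and rarely reached states need little.

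**Remark 1.** With a simulator we may take $d^{\mathsf b}$ uniform. Then $C^\star\le AB$ for every target.

## 3 Algorithm and theory: average-reward stochastic games

### 3.1 Building an empirical game

Fix $\delta\in(0,1)$ and put $L=\log(4S^2AB/\delta)$. Let $N(z)$ count the samples at $z$, let $\widehat P_z$ be their empirical distribution, and let $\widehat P_{\min}(z)$ be its smallest positive entry. If $N(z)\ge48L/p$, set

$$\mathcal U_z=\big\{Q\in\Delta(\mathcal S):|Q-\widehat P_z|\le\sigma(z)\widehat P_z\big\},\qquad\sigma(z)=3\sqrt{\frac L{N(z)\widehat P_{\min}(z)}}.\tag{2}$$

Otherwise set $\mathcal U_z=\Delta(\mathcal S)$. The radius $\sigma(z)$ has the form of the data-driven factor in the penalty of Shi and Chi (2022).

For the analysis, define

$$\eta(z)=\min\left\{\frac16,\ 10\sqrt{\frac L{Nd^{\mathsf b}(z)P_{\min}(z)}}+\frac{16L}{pNd^{\mathsf b}(z)}\right\}.\tag{3}$$

**Lemma 1.** *With probability at least $1-\delta$, every $z$ satisfies $P_z\in\mathcal U_z$ and*

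$$\eta(z)<\tfrac16\quad\Longrightarrow\quad|Q-P_z|\le\eta(z)P_z\ \text{ for all }Q\in\mathcal U_z.\tag{4}$$

The empirical game $\widehat{\mathcal G}$ gives the uncertainty to the opponent. At state $s$, the opponent chooses $b$ and, for each $a$, a vertex $Q_a$ of the polytope $\mathcal U_{(s,a,b)}$. If the agent plays $a$, the reward is $r(s,a,b)$ and the next state has law $Q_a$. This is a finite stochastic game on $\mathcal S$.

### 3.2 DR-MN: a pessimistic variant of the Mertens–Neyman strategy

**Robust discounted values.** For discount rates $\lambda:\mathcal S\to(0,1)$, let $\widehat V_\lambda\in[0,1]^{\mathcal S}$ be the unique solution of

$$\widehat V_\lambda(s)=\operatorname*{val}_{a,b}\Big[\lambda(s)r(s,a,b)+(1-\lambda(s))\min_{Q\in\mathcal U_{(s,a,b)}}Q\widehat V_\lambda\Big].\tag{5}$$

This is Shapley's equation for $\widehat{\mathcal G}$, because for each $b$ the opponent can choose a minimizing vertex in every row. Let $\widehat x_\lambda(s)$ be an optimal mixed action of the agent in (5).

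To measure the cost of pessimism, define along a play

$$m_t(u)=\max_{i<t:\,s_i=u}\eta(z_i),\qquad M_t=\sum_{u\in\mathcal S}m_t(u),\qquad w_t=(1-6M_t)_+.$$

The discount weights are $\beta_t=\lambda(s_t)\prod_{i<t}(1-\lambda(s_i))$.

**Lemma 2 (One charge per state).** *Suppose (4) holds. For every $\lambda$, the opponent has a stationary strategy $\nu_\lambda$ such that, in the true game, every $\pi$ satisfies*

$$\mathbb E^{\pi,\nu_\lambda}\sum_{t\ge0}\beta_tw_t\,r(z_t)\le\rho\widehat V_\lambda.$$

**Our algorithm.** We run the counter strategy of Mertens and Neyman (1981) on the robust values. For real $k\ge3$, put

$$\Lambda(k)=\frac1{k\log^2k},\qquad\phi(k)=\frac1{\log k},\qquad W_k=\widehat V_{\Lambda(k)},$$

where the rate $\Lambda(k)$ is used at all states. Let $\widehat V_0=\lim_{k\to\infty}W_k$. Given a tolerance $\xi\in(0,1/2]$, choose $k_0\ge5$ such that, whenever $k\ge k_0$ and $|k'-k|\le2$,

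$$\begin{gathered}\|W_{k'}-W_k\|_\infty+|\phi(k)-\phi(k')-\Lambda(k)(k'-k)|\le\xi\Lambda(k),\\ \phi(k)\le\xi,\qquad\|W_k-\widehat V_0\|_\infty\le\xi.\end{gathered}\tag{6}$$

Appendix A shows that $\widehat V_0$ and $k_0$ exist.

> **Algorithm 1: Distributionally robust Mertens–Neyman strategy (DR-MN).**
>
> 1. Build the sets $\mathcal U_z$ and choose $k_0$ as in (6).
> 2. Output the strategy $\widehat\pi$ that plays $a_t\sim\widehat x_{\Lambda(k_t)}(s_t)$ and updates
> $$k_{t+1}=\max\big\{k_0,\ k_t+r(z_t)-W_{k_t}(s_{t+1})+2\xi\big\}.$$

The update reads only states and rewards. It never refers to the opponent's fictitious choice of vertices, so it can be executed in the true game.

### 3.3 Performance guarantees

Let $P^\star_{\min}$ be the minimum of $P_{\min}(z)$ over the triples that occur with positive probability under $(\pi^\star,\nu)$ for some $\nu$.

**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$, the output of Algorithm 1 satisfies, simultaneously for all targets obeying Assumption 2,*

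$$J(\pi^\star)-J(\widehat\pi)\le60\sqrt{\frac{S^3C^\star L}{P^\star_{\min}N}}+\frac{96S^2C^\star L}{pN}+5\xi.\tag{7}$$

The tolerance $\xi$ costs no samples. Accuracy $\varepsilon$ is therefore reached once

$$N\gtrsim\left(\frac{S^3C^\star}{P^\star_{\min}\varepsilon^2}+\frac{S^2C^\star}{p\varepsilon}\right)L.$$

The algorithm knows neither $C^\star$ nor $P^\star_{\min}$, and a conservative $p$ affects only the second term. By Remark 1, $O(S^3ABL/(p\varepsilon^2))$ simulator calls give $J(\widehat\pi)\ge J^\star-\varepsilon$.

For the converse, say that a learner *fails* on a family of games if, on some member, it outputs $\widehat\pi$ with $J^\star-J(\widehat\pi)>\varepsilon$ with probability at least $1/32$. The output may be any history-dependent strategy.

**Theorem 2.** *There is a universal constant $c>0$ such that the following hold for $S\ge4$, $0<p\le p^\star\le1/5$ and $0<\varepsilon\le10^{-4}$. Within each family, all members share $r$ and $\rho$ and satisfy Assumption 1.*

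*(a) Let $C\ge2$ and*

$$N\le c\left(\frac{S^3C}{p^\star\varepsilon^2}+\frac{S^2C}{p\varepsilon}\right).$$

*There is a family of two-action MDPs with a common $d^{\mathsf b}$ on which every offline learner fails. Each member has an optimal strategy with $C^\star\le C$ and $P^\star_{\min}\ge p^\star$.*

*(b) Let $A\ge2$. Every learner making at most $cS^3A/(p\varepsilon^2)$ adaptive simulator calls fails on a family of MDPs.*

*(c) Let $A\ge2$ and $B\ge1$. Every learner making at most $cS^3AB/(p\varepsilon^2)$ nonadaptive simulator calls fails on a family of games.*

Part (a) matches Theorem 1 in all five parameters, up to the factor $L$. It also shows that Assumption 1 cannot be dropped, since the lower bound diverges as $p\to0$.

## 4 Offline learning for concurrent parity games

### 4.1 Background and algorithm

Each state now has a known priority $\chi(s)\in\{0,\dots,\ell\}$, where $\ell\ge1$. The agent wins if the smallest priority seen infinitely often is even. Put

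$$J(\pi)=\inf_\nu\mathbb P^{\pi,\nu}(\text{win}).$$

Reachability, safety and all other $\omega$-regular objectives reduce to this form by a product with a deterministic automaton.

The data model, $C^\star$ and $P^\star_{\min}$ are unchanged. Call a strategy *state-based* if it depends only on the sequence of states seen so far. The algorithm builds the same game $\widehat{\mathcal G}$ and outputs a state-based $\xi$-optimal strategy for its parity objective. Such a strategy exists by Lemma 4 in Appendix A.

### 4.2 Performance guarantees

**Theorem 3.** *For parity objectives, this algorithm satisfies the guarantee of Theorem 1, with $\xi$ in place of $5\xi$. All three parts of Theorem 2 also hold, already with two priorities.*

The sample complexity does not depend on the number of priorities.

## 5 Conclusion

Relative confidence bounds and pessimism make every finite undiscounted zero-sum game learnable under Assumptions 1 and 2, at a rate that is optimal up to one logarithm. Several questions remain.

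- *Adaptive queries in concurrent games.* We do not know whether adaptivity can reduce the factor $AB$ when both action sets are large.
- *Computation.* Our results are statistical. We do not bound the time needed to solve $\widehat{\mathcal G}$, or give a polynomial bound on the horizon at which the average-reward guarantee takes effect.
- *Decentralized data.* It would be useful to obtain similar guarantees when the opponent's actions are not recorded.

## Appendix A. Preliminaries

### A.1 Limits of discounted values

**Lemma 3 (Bewley and Kohlberg, 1976).** *In a finite stochastic game with a constant discount rate $\lambda$, the normalized discounted value is, for all small $\lambda$, a convergent power series in $\lambda^{1/j}$ for some integer $j\ge1$.*

Apply this to $\widehat{\mathcal G}$. The limit $\widehat V_0$ exists, and $\|\partial_\lambda\widehat V_\lambda\|_\infty=O(\lambda^{1/j-1})$. Since $|\Lambda'(k)|=O(\Lambda(k)/k)$, we get

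$$\|\partial_kW_k\|_\infty=O(\Lambda(k)^{1/j}/k)=o(\Lambda(k)).$$

Also $\phi'=-\Lambda$, and $\Lambda(k')/\Lambda(k)\to1$ uniformly over $|k'-k|\le2$. Hence (6) holds for large $k_0$.

**Lemma 4 (Martin, 1998; de Alfaro et al., 2003; Gimbert and Zielonka, 2005).** *A finite concurrent parity game with state-based strategies has a value vector $V_{\mathsf{par}}$. Let $V_\lambda$ be its discounted value with reward $\mathbf 1\{\chi(s)\text{ is even}\}$ and rates $\lambda(s)=\lambda_{\chi(s)}$. Then*

$$V_{\mathsf{par}}=\lim_{\lambda_0\downarrow0}\cdots\lim_{\lambda_\ell\downarrow0}V_\lambda.$$

See Chatterjee (2012, Theorems 1–2) and Asadi et al. (2024, Section 3) for this formulation.

Suppose one player uses a state-based strategy. Given the state history, the two current actions are then independent. Replacing the other player's strategy by the conditional law of its action given the state history therefore preserves the law of the states. Consequently, state-based strategies keep their guarantees against all opponents.

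### A.2 Concentration and change of measure

For a binomial variable $X$ with mean $\mu$, and $0\le x\le1$, the Chernoff bounds give

$$\mathbb P(|X-\mu|>x\mu)\le2e^{-\mu x^2/3},\qquad\mathbb P(X<\mu/2)\le e^{-\mu/8}.\tag{8}$$

If $\mathbb EU^2\le2$ and $\mathbb E'U^2\le2$, then

$$|\mathbb EU-\mathbb E'U|\le\sqrt{8\,\mathsf{KL}(\mathbb P\,\|\,\mathbb P')}.\tag{9}$$

To see this, factor $d\mathbb P-d\mathbb P'$ as a difference of squares and apply Cauchy–Schwarz. Then use $\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2\le\mathsf{KL}(\mathbb P\,\|\,\mathbb P')$ (Tsybakov, 2009, Lemma 2.4).

## Appendix B. Analysis: average-reward stochastic games

### B.1 Proof of Theorem 1

Fix a dataset in the event of Lemma 1. Write $\mathbb E_t$ for expectation given the history up to $s_t$, and let $M_\infty=\lim_tM_t$.

**Step 1: establishing pessimism.** We show that

$$J(\widehat\pi)\ge\rho\widehat V_0-5\xi.\tag{10}$$

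This is the argument of Mertens and Neyman, which we repeat to check that it needs only $P_z\in\mathcal U_z$.

Fix $\nu$, and let $\Lambda_t=\Lambda(k_t)$ and $Y_t=W_{k_t}(s_t)-\phi(k_t)\in[-1,1]$. Since $|k_{t+1}-k_t|\le2$, condition (6) and the counter update give

$$\begin{aligned}Y_{t+1}-Y_t&\ge W_{k_t}(s_{t+1})-W_{k_t}(s_t)+\Lambda_t(k_{t+1}-k_t)-\xi\Lambda_t\\&\ge\big[\Lambda_tr(z_t)+(1-\Lambda_t)W_{k_t}(s_{t+1})-W_{k_t}(s_t)\big]+\xi\Lambda_t.\end{aligned}$$

The bracket has nonnegative conditional mean, by (5) and $P_z\in\mathcal U_z$. Hence

$$\mathbb EY_t\ge\mathbb EY_0\ge\rho\widehat V_0-2\xi,\qquad\mathbb E\sum_t\Lambda_t\le2/\xi.$$

In particular, the counter equals $k_0$ at most $2/(\xi\Lambda(k_0))$ times in expectation. The update also implies

$$r(z_t)\ge k_{t+1}-k_t+W_{k_t}(s_{t+1})-2\xi-\mathbf 1\{k_{t+1}=k_0\}.$$

This is an equality if $k_{t+1}>k_0$, and otherwise the right side is negative. By (6), $W_{k_t}(s_{t+1})\ge Y_{t+1}-\xi$. Summing over $t<T$ and using $k_T\ge k_0$ yields

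$$J_T(\widehat\pi,\nu)\ge\rho\widehat V_0-5\xi-\frac2{\xi\Lambda(k_0)T}.$$

This bound is uniform in $\nu$, which proves (10).

**Step 2: comparing with the target.** Take a constant rate $\lambda$. We have $w_t\ge1-6M_\infty$, $\sum_t\beta_t=1$ and $0\le r\le1$. Lemma 2 and summation by parts therefore give

$$\rho\widehat V_\lambda\ge\sum_{T\ge1}\lambda^2T(1-\lambda)^{T-1}\inf_\nu J_T(\pi^\star,\nu)-6\sup_\nu\mathbb E^{\pi^\star,\nu}M_\infty.$$

The weights in the sum add up to one, and each tends to zero with $\lambda$. Hence

$$\rho\widehat V_0\ge J(\pi^\star)-6\sup_\nu\mathbb E^{\pi^\star,\nu}M_\infty.\tag{11}$$

**Step 3: using concentrability.** By (1) and (3), almost surely under $(\pi^\star,\nu)$,

$$M_\infty\le10\sqrt{\frac L{NP^\star_{\min}}}\sum_s\sqrt{K_s}+\frac{16L}{pN}\sum_sK_s.$$

We have $\mathbb E\sum_sK_s\le S^2C^\star$, so Cauchy–Schwarz gives $\mathbb E\sum_s\sqrt{K_s}\le\sqrt{S^3C^\star}$. Thus

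$$\sup_\nu\mathbb E^{\pi^\star,\nu}M_\infty\le10\sqrt{\frac{S^3C^\star L}{P^\star_{\min}N}}+\frac{16S^2C^\star L}{pN}.\tag{12}$$

Combining (10)–(12) proves (7). The event of Lemma 1 does not depend on $\pi^\star$. ∎

### B.2 Proof of Lemma 1

Condition on the counts $N(z)$. If $N(z)\ge48L/p$, put

$$x_z=\sqrt{\frac{3L}{N(z)P_{\min}(z)}}\le\frac14.$$

By (8) and a union bound over at most $S^2AB$ entries, with probability at least $1-\delta/2$ all such $z$ satisfy $|\widehat P_z-P_z|\le x_zP_z$. Their supports then agree, and

$$\tfrac34P_z\le\widehat P_z\le\tfrac54P_z,\qquad\tfrac34P_{\min}(z)\le\widehat P_{\min}(z)\le\tfrac54P_{\min}(z).$$

It follows that $|P_z-\widehat P_z|\le\frac43x_z\widehat P_z\le\sigma(z)\widehat P_z$, so $P_z\in\mathcal U_z$. This inclusion is trivial for the remaining triples. When $N(z)\ge48L/p$, every $Q\in\mathcal U_z$ also satisfies

$$|Q-P_z|\le\big(\tfrac54\sigma(z)+x_z\big)P_z\le7\sqrt{\frac L{N(z)P_{\min}(z)}}\;P_z.\tag{13}$$

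If $\eta(z)<1/6$, then $Nd^{\mathsf b}(z)>96L/p$. By (8), with probability at least $1-\delta/2$, all these triples have $N(z)\ge Nd^{\mathsf b}(z)/2\ge48L/p$. Now (13) and $7\sqrt2<10$ give (4). ∎

### B.3 Proof of Lemma 2

Write $V=\widehat V_\lambda$. Let $Q_z$ attain the minimum in (5), and let $\nu_\lambda(s)$ be an optimal mixed action of the opponent there. Define

$$g_t(x)=x+4\sum_um_t(u)\min\{x,V(u)\},\qquad\Phi_t=w_t\,g_t(V(s_t))\ge0.$$

The concave function $g_t$ has a kink at the value of each visited state. As in Tanaka's formula, the kink will absorb the drift caused by the estimation error. We claim that

$$\Phi_t\ge\mathbb E_t\big[\lambda(s_t)w_tr(z_t)+(1-\lambda(s_t))\Phi_{t+1}\big].\tag{14}$$

Multiply (14) by $\prod_{i<t}(1-\lambda(s_i))$, take expectations and sum over $t$. Since $\Phi_0=V(s_0)$, this proves the lemma.

If $w_t=0$, both sides of (14) vanish. So fix a history with $M_t<1/6$, and abbreviate

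$$s=s_t,\qquad v=V(s),\qquad m=m_t(s),\qquad D=M_{t+1}-M_t=(\eta(z_t)-m)_+.$$

Given this history, $D$ and $w_{t+1}$ are functions of $z_t$. Draw an independent Bernoulli variable $\zeta$ with mean $\lambda(s)$, and set

$$X=\begin{cases}r(z_t),&\zeta=1,\\V(s_{t+1})\mathbf 1\{w_{t+1}>0\},&\zeta=0,\end{cases}\qquad D'=(1-\zeta)D.$$

**Step 1: bounding the drift.** We show that

$$\mathbb E_t[X-v]\le m\,\mathbb E_t|X-v|+\mathbb E_t[D'X].\tag{15}$$

Optimality of $\nu_\lambda(s)$ gives $v\ge\mathbb E_t[\lambda(s)r(z_t)+(1-\lambda(s))Q_{z_t}V]$. It therefore suffices to prove, for each value $z$ of $z_t$,

$$\mathbb E_t[X\mid z,\zeta=0]-Q_zV\le\mathbb E_t\big[m|X-v|+DX\mid z,\zeta=0\big].$$

If $z$ makes $w_{t+1}=0$, the left side is nonpositive. Otherwise $\eta(z)\le M_{t+1}<1/6$, and (4) gives $|P_z-Q_z|\le(m+D)P_z$. The case $m+D=0$ is immediate. In the remaining case, since $P_z-Q_z$ sums to zero,

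$$\begin{aligned}(P_z-Q_z)V&=\frac m{m+D}(P_z-Q_z)(V-v)+\frac D{m+D}(P_z-Q_z)V\\&\le mP_z|V-v|+DP_zV.\end{aligned}$$

This proves (15).

**Step 2: absorbing the drift.** The term $u=s$ of $g_t$ obeys the identity

$$\min\{x,v\}-v=\tfrac12(x-v)-\tfrac12|x-v|.$$

Every other function $\min\{x,V(u)\}$ has a supergradient in $[0,1]$ at $v$. Hence there is $\vartheta\in[1,1+4M_t]\subset[1,2]$, determined by the history, such that for all $x$,

$$g_t(x)\le g_t(v)+\vartheta(x-v)-2m|x-v|.$$

Taking $x=X$ and using (15), we obtain

$$\mathbb E_t[g_t(X)-2D'X]\le g_t(v).\tag{16}$$

**Step 3: paying for a new maximum.** We check the pointwise inequality

$$\zeta w_tr(z_t)+(1-\zeta)\Phi_{t+1}\le w_t\big(g_t(X)-2D'X\big).\tag{17}$$

If $\zeta=1$, it follows from $g_t(X)\ge X$. If $\zeta=0$ and $w_{t+1}=0$, both sides are zero. In the remaining case, $w_{t+1}=w_t-6D$ and $g_{t+1}(X)\le g_t(X)+4DX$. Since $w_{t+1}\le w_t\le1$ and $g_t(X)\ge X$,

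$$\Phi_{t+1}\le w_{t+1}g_t(X)+4DX\le w_tg_t(X)-2DX\le w_t\big(g_t(X)-2DX\big).$$

Taking expectations in (17) and applying (16) gives (14). ∎

### B.4 Proof of Theorem 2

#### B.4.1 Construction of hard instances: the leading term

We use a controlled gambler's ruin with actions $\{1,\dots,A\}$, where $A\ge2$. Put

$$n=\lfloor S/2\rfloor-1\ge S/5,\qquad q=2p^\star,\qquad\alpha=32\varepsilon\le\frac1{192},\qquad\kappa=\frac\alpha n.$$

The walk lives on $\{0,\dots,2n\}$ and starts at $n$. Both endpoints are absorbing. The reward is one at $2n$ and zero elsewhere. The remaining states, of which there is at least one, are absorbing and unreachable.

An instance is indexed by $\theta\in\{0,1,\dots,A\}^{2n-1}$. At an interior state $i$,

$$P(i\pm1\mid i,a)=q\big(1\pm\kappa\mathbf 1\{a=\theta_i\}\big),\qquad P(i\mid i,a)=1-2q.$$

All positive probabilities are at least $p^\star$. We draw the $\theta_i$ independently, equal to $0$ with probability $1/2$ and to each action with probability $1/(2A)$.

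Let $\bar N$ be the expected number of samples, under this prior, that the learner takes at interior states. The samples may be chosen adaptively. We prove that the learner fails whenever

$$\bar N\le2^{-25}\frac{An^3}{p^\star\varepsilon^2},\qquad\text{equivalently}\qquad\frac{\alpha^2q\bar N}{An^3}\le2^{-14}.\tag{18}$$

#### B.4.2 Establishing the lower bound: the leading term

**Step 1: occupation times.** Let $\tau$ be the absorption time, which has a geometric tail uniformly over strategies. Let $T_i(a)$ count the plays of $a$ at an interior state $i$, and put $T_i=\sum_aT_i(a)$. Define

$$\Gamma_i(x)=\frac{\min\{x,i\}\,(2n-\max\{x,i\})}{2n}.$$

This function vanishes at the endpoints, is $1$-Lipschitz, and has second difference $-\mathbf 1\{x=i\}$. Moreover, $\Gamma_i\le n/2$ and $\sum_i\Gamma_i(x)=x(2n-x)/2$. Optional stopping gives, for every strategy and every starting point $x$,

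$$|q\,\mathbb E_xT_i-\Gamma_i(x)|\le2q\kappa\,\mathbb E_x\tau.$$

Summing over $i$ gives $q\mathbb E_x\tau\le n^2/2+4\alpha q\mathbb E_x\tau$, so $q\mathbb E_x\tau\le n^2$.

Set $U_i(a)=qT_i(a)/n$, $U_i=qT_i/n$ and $\gamma_i=\Gamma_i(n)/n$. Starting from $n$,

$$|\mathbb EU_i-\gamma_i|\le2\alpha,\qquad\sum_i\gamma_i=\frac n2,\qquad\mathbb EU_i^2\le2.\tag{19}$$

For the last bound, note that $\mathbb E_xU_i\le1$ for every $x$ and every strategy. Apply this after each visit to $i$ in the inequality $T_i^2\le2\sum_t\mathbf 1\{s_t=i\}\sum_{t'\ge t}\mathbf 1\{s_{t'}=i\}$.

**Step 2: values.** The gain is the probability of absorption at $2n$. Optional stopping applied to $s_t$ gives

$$J_\theta(\pi)=\frac12+\frac\alpha n\sum_{i:\theta_i\ne0}\mathbb EU_i(\theta_i)\in\Big[\frac12,\frac12+\alpha\Big].\tag{20}$$

Consider the strategy that plays $\theta_i$ whenever $\theta_i\ne0$. By (19), averaging over the prior yields

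$$\mathbb EJ^\star_\theta\ge\frac12+\alpha\Big(\frac14-2\alpha\Big).\tag{21}$$

**Step 3: change of measure.** Fix $i$ and the other coordinates of $\theta$. Let $\mathbb P_a$ be the joint law of the data, the learner's randomness and the subsequent play when $\theta_i=a$. Including the play accounts for any learning during execution.

Let $N_i(a)$ count the samples at $(i,a)$, and put $N_i=\sum_aN_i(a)$. For $a\ge1$, the chain rule gives

$$\mathsf{KL}(\mathbb P_0\,\|\,\mathbb P_a)=-q\log(1-\kappa^2)\,\mathbb E_0[N_i(a)+T_i(a)]\le2q\kappa^2\,\mathbb E_0[N_i(a)+T_i(a)].$$

By (9), (19), Jensen's inequality and $q\mathbb E_0T_i\le n$,

$$\frac1A\sum_{a=1}^A\mathbb E_aU_i(a)\le\frac{\gamma_i+2\alpha}A+4\kappa\sqrt{\frac{q\,\mathbb E_0N_i+n}A}.$$

Average over the other coordinates and use $\mathbb E[N_i\mid\theta_i=0]\le2\mathbb EN_i$. Then multiply by $\mathbb P(\theta_i\ne0)=1/2$ and sum over the fewer than $2n$ interior states. Cauchy–Schwarz, $A\ge2$ and (18) give

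$$\frac1n\,\mathbb E\sum_{i:\theta_i\ne0}U_i(\theta_i)\le\frac18+\alpha+4\sqrt{\frac{\alpha^2(q\bar N+n^2)}{An^3}}\le\frac5{32}+4\alpha.$$

With (20) and (21), the expected suboptimality is at least $\alpha(3/32-6\alpha)\ge\alpha/16=2\varepsilon$. The suboptimality never exceeds $\alpha=32\varepsilon$. It therefore exceeds $\varepsilon$ with probability at least $1/32$ under the prior, and hence for some $\theta$.

**Step 4: the three data models.** Part (b) follows from (18) with $p^\star=p$.

For part (a), take $A=2$. Set $d^{\mathsf b}(i,a)=1/(CS)$ for $0\le i\le2n$, and put the remaining mass on an unreachable state. Every strategy then has $C^\star\le C$ and $P^\star_{\min}\ge p^\star$. Since $\bar N\le2N/C$, condition (18) holds when $N$ is at most a small constant times $S^3C/(p^\star\varepsilon^2)$.

For part (c), the law of the queries does not depend on the game. By averaging, each interior state $i$ has two rows and a column $b_i$ whose two triples receive at most a fraction $2/(AB)$ of the expected queries at $i$. Place the two-action instance with $p^\star=p$ on these triples. Let the other rows of column $b_i$ lead to $0$, and let all other columns lead to $2n$.

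The value of this game is at least that of the MDP. Against the opponent who always plays $b_i$, any strategy of the agent is dominated by an MDP strategy, obtained by continuing arbitrarily from its first use of another row. Queries outside the selected triples carry no information about $\theta$. The MDP bound therefore applies with $\bar N\le2N/(AB)$, which proves (c).

#### B.4.3 The second term

Consider two MDPs indexed by $\theta\in\{1,2\}$. A state $x$ has reward one. All other states are absorbing with reward zero, and $y$ is one of them. At $x$, action $\theta$ stays at $x$. The other action moves to $y$ with probability $p$ and stays otherwise. For both actions $a$, set

$$\rho(x)=4\varepsilon,\qquad\rho(y)=1-4\varepsilon,\qquad d^{\mathsf b}(x,a)=\mu:=\frac{8\varepsilon}{S^2C},\qquad d^{\mathsf b}(y,a)=\frac12-\mu.$$

Always playing $\theta$ is optimal and has gain $4\varepsilon$. This strategy has $P^\star_{\min}=1$ and $S^2C^\star\le4\varepsilon/\mu+4\le S^2C$.

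Fix any strategy, and generate its actions along the history that never leaves $x$. Let $R_\theta$ count the actions different from $\theta$. In model $\theta$, the probability of staying at $x$ forever after starting there is $u_\theta=\mathbb E(1-p)^{R_\theta}$. At least one of $R_1,R_2$ is infinite, so $u_1+u_2\le1$. Every strategy is therefore at least $2\varepsilon$-suboptimal in one of the two models.

Couple the two datasets by using the same state-action pairs and the same coins of bias $p$. They agree unless a sample at $x$ has a successful coin, which has probability at most $2N\mu p$. If $N\le S^2C/(32p\varepsilon)$, they agree with probability at least $1/2$. The two failure probabilities then sum to at least $1/2$.

Choosing the construction that corresponds to the larger term completes part (a). ∎

## Appendix C. Analysis: concurrent parity games

We prove Theorem 3. For the upper bound, fix a dataset in the event of Lemma 1, and let $\widehat V_{\mathsf{par}}$ be the parity value of $\widehat{\mathcal G}$.

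**Step 1: establishing pessimism.** Since $\widehat\pi$ is state-based, Appendix A.1 lets us restrict the true opponent $\nu$ to be state-based too. In $\widehat{\mathcal G}$, the opponent can draw $b$ from $\nu$ and then draw vertices $Q_a$ with means $P_{(s,a,b)}\in\mathcal U_{(s,a,b)}$. This reproduces the true law of the states. Hence

$$J(\widehat\pi)\ge\rho\widehat V_{\mathsf{par}}-\xi.\tag{22}$$

**Step 2: an auxiliary game.** We encode the weights $w_t$ in a finite game $\mathcal G'$. For a vector $m$ indexed by $\mathcal S$, write $w(m)=(1-6\sum_um(u))_+$. The states of $\mathcal G'$ are:

- the pairs $(s,m)$, with priority $\chi(s)$, where $w(m)>0$ and each entry of $m$ is zero or a value of $\eta$;
- an absorbing state $\bot$ with priority $1$.

Play starts at $(s_0,0)$ with $s_0\sim\rho$. Under actions $(a,b)$ at $(s,m)$, form $m'$ by replacing $m(s)$ with $\max\{m(s),\eta(s,a,b)\}$. With probability $w(m')/w(m)$, move to $(s',m')$ with $s'\sim P_{(s,a,b)}$. Otherwise move to $\bot$.

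The vector $m$ is a function of the history. Strategies in $\mathcal G'$ before absorption therefore correspond to strategies in the true game. Given a play of the true game, the probability of avoiding $\bot$ through time $t$ is $w_t$.

Use the rewards and rates of Lemma 4. The discounted payoff in $\mathcal G'$ is then $\mathbb E\sum_t\beta_tw_tr(z_t)$, so Lemma 2 gives $\rho V'_\lambda(\cdot,0)\le\rho\widehat V_\lambda$ for all $\lambda$. Taking the iterated limit in both games yields

$$\rho V'_{\mathsf{par}}(\cdot,0)\le\rho\widehat V_{\mathsf{par}}.\tag{23}$$

**Step 3: finishing up.** Against any $\nu$, the target wins $\mathcal G'$ with probability

$$\mathbb E^{\pi^\star,\nu}\big[(1-6M_\infty)_+\mathbf 1\{\text{win}\}\big]\ge J(\pi^\star)-6\,\mathbb E^{\pi^\star,\nu}M_\infty.$$

Letting $\nu$ range over near-optimal strategies of the opponent in $\mathcal G'$, we obtain

$$\rho V'_{\mathsf{par}}(\cdot,0)\ge J(\pi^\star)-6\sup_\nu\mathbb E^{\pi^\star,\nu}M_\infty.$$

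Together with (12), (22) and (23), this proves the upper bound.

For the lower bounds, take the instances of Appendix B.4. Give priority $0$ to the state with reward one, and priority $1$ to all others. Almost every play is eventually constant, and it wins exactly when its average reward is one. The proofs of Theorem 2 therefore apply unchanged. ∎
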